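\documentclass[11pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Frequency Theorem for discrete time systems\\ with stationary multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We minimize an indefinite quadratic functional over an infinite horizon for a discrete time linear system whose coefficients form an arbitrary stationary sequence. We prove that a frequency inequality is necessary for the existence of an optimal control, and that it is sufficient for a feasible problem if it holds with a constant positive margin. For adapted controls this needs no independence, moment, stability or stabilizability assumption. For deterministic controls we assume only that every first control value can be continued with finite energy. We then find the exact margins for the class of initial states reachable from zero. Unique optimal deterministic controls exist if and only if the margin can be chosen as a function of the frequency with integrable reciprocal. For adapted controls and ergodic noise, minimizing sequences converge in discounted norms to a process with square summable paths if and only if the margin can be chosen as a tempered random variable. Finally, consider a mean-square stable single-input system whose i.i.d.\ noise takes more than two values and enters through an invertible matrix. There the inequality with zero margin already gives this convergence, unless the functional does not depend on the control.
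\end{abstract}

\section{Introduction}
The Frequency Theorem, or Kalman--Yakubovich Lemma, decides whether an indefinite linear-quadratic problem can be solved by testing the functional on harmonic oscillations. It is due to Yakubovich \cite{Y62} and, in discrete time, to Szeg\H{o} and Kalman \cite{SK}. It was extended to Hilbert spaces in \cite{Y74} and to bounded time-varying coefficients in \cite{FJN}, where the frequency condition becomes an exponential dichotomy; see also \cite{book}. For multiplicative white noise and adapted controls, we refer to the survey \cite{PU} and to the criteria by matrix inequalities and Riccati equations in \cite{AZ,SY}. Recent work covers Markov switching \cite{DWXZ} and, on a finite horizon, Hilbert state spaces \cite{LHZD}.

Dokuchaev \cite{D} found a frequency criterion for It\^o equations with deterministic controls. Our starting point is its discrete time counterpart, Theorem 3.1 of Nalitolela and Dokuchaev \cite{ND}. That theorem assumes white noise and mean-square stability. Its inequality is necessary for the existence of an optimal control, and it is sufficient when it holds with a constant positive margin. The cases in between are not decided.

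We extend both assertions to arbitrary stationary noise, to unstable systems and to adapted controls. Only deterministic controls need a hypothesis, which is a weak form of stabilizability. When the coefficients define a bounded stabilizable system on a space of random vectors, this extension is close to the Hilbert space theorem of \cite{Y74}; we assume neither property. We then replace the constant margin by conditions that are both necessary and sufficient, for the class of reachable initial states. For deterministic controls the margin may depend on the frequency. For adapted controls and ergodic noise it may depend on the past of the noise, and solvability is understood in a pathwise sense defined below. We also show that, with adapted controls, a nondegenerate independent noise can make the necessary condition sufficient in this sense. Lastly, we show that a merely uncorrelated noise can produce any continuous even frequency function, so that the Lyapunov equations of \cite{ND} no longer decide solvability.

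Several ideas are borrowed. The integrability condition, and the factorization argument behind it, come from the theory of minimal stationary sequences \cite{K,Ma}. Lemma \ref{nosol} adapts Pastur's argument on eigenvalues of ergodic operators \cite{P}. Lemma \ref{module} is a standard fact of conditional analysis \cite{CKV}, and Lemma \ref{contract} is a variant of a lemma in \cite{BP}. Tempered variables are a standard tool for random dynamical systems \cite{A98}. The gap between moment and sample stability is classical \cite{A84}, and Lemma \ref{moment} uses a matrix martingale of the kind found in \cite{Ku}.

\section{Problem Statement}
Let $\theta$ be an invertible measure preserving transformation of a standard probability space $(\Omega,\F,\mathbf P)$. A sequence is \emph{stationary} if it has the form $Y_t=Y_0\circ\theta^t$, $t\in\mathbb Z$. Let $\F_t=\theta^{-t}\F_0$ be non-decreasing $\sigma$-algebras. Let $A_t$ and $b_t$ be stationary, $\F_{t+1}$-measurable real matrices of sizes $n\times n$ and $n\times m$. Every strictly stationary sequence of coefficients can be represented in this way. The problem is to minimize
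\begin{equation}\label{cost}
\Phi=\sum_{t\ge0}\E F(x_t,u_t),\qquad F(x,u)=x^*Gx+2\,\mathrm{Re}\,x^*\gamma u+u^*\Gamma u,
\end{equation}
subject to
\begin{equation}\label{sys}
x_{t+1}=A_tx_t+b_tu_t,\qquad x_0=a.
\end{equation}
The matrices $G=G^\top$, $\gamma$ and $\Gamma=\Gamma^\top$ are real and constant, with no sign restriction. We write $w=(x,u)$ and $F(w)=w^*Qw$, and $|\cdot|$ is the Euclidean or Frobenius norm. States and controls are complex. The complex problem splits into two real ones, for the real and imaginary parts. The system in \cite{ND} is
\begin{equation}\label{white}
A_t=A+C\xi_{t+1},\qquad b_t=b,\qquad \E\xi_t=0,\quad \E\xi_t^2=1.
\end{equation}

A \emph{process} is a solution of the recursion in \eqref{sys} such that $w_t$ is $\F_t$-measurable. We consider two classes of controls:
\begin{itemize}
\item[(D)] deterministic controls, as in \cite{ND};
\item[(A)] all adapted controls.
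\end{itemize}
A process is \emph{admissible} if its control is in the chosen class and its energy $\sum_t\E|w_t|^2$ is finite. We minimize over admissible processes, and call $a$ \emph{feasible} if there is one with $x_0=a$. We call $a$ \emph{reachable} if it is the state at time $0$ of an admissible process that starts from the zero state at some time $s\le0$.

Put $|w|_\eps=\sup_te^{-\eps t}|w_t|$. The problem is \emph{pathwise solvable} at a feasible $a$ if the infimum of $\Phi$ is finite and there is a process $w^o$ such that
\begin{itemize}
\item $\sum_{t\ge0}|w_t^o|^2<\infty$ almost surely, and
\item $|w^k-w^o|_\eps\to0$ in probability for every minimizing sequence $w^k$ and every $\eps>0$.
\end{itemize}
An optimal admissible process, if there is one, must then equal $w^o$. However, the mean energy of $w^o$ may be infinite.

Let $\T$ be the unit circle with normalized Lebesgue measure. Let $\mathcal H$ be the Hilbert space of square integrable $\F_0$-measurable pairs $W=(X,U)$, where $U$ is non-random in case (D). The space of \emph{harmonic regimes} of frequency $z\in\T$ is
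\[
\mathcal R(z)=\{(X,U)\in\mathcal H:\ X\circ\theta=z(A_0X+b_0U)\}.
\]
Thus $W\in\mathcal R(z)$ means that $z^{-t}W\circ\theta^t$ is a process. The \emph{frequency inequality with margin $\delta$} is
\begin{equation}\label{freq}
\E F(W)\ \ge\ \E\big[\delta\,|W|^2\big]\qquad\text{for almost all $z\in\T$ and all $W\in\mathcal R(z)$.}
\end{equation}
The margin will be a constant, a measurable function of $z$, or a random variable. A random margin is \emph{tempered} if it is $\F_0$-measurable, $0<\delta\le1$, and $\delta_t=\delta\circ\theta^t$ satisfies $t^{-1}\log\delta_t\to0$ almost surely as $t\to+\infty$.

\section{Main Results}
\begin{condition}\label{cond}
In case (D), for each $e\in\C^m$ there is an admissible process with $x_0=0$ and $u_0=e$. In case (A), nothing is assumed.
\end{condition}

\begin{theorem}\label{main}
Let Condition \ref{cond} hold.
\begin{enumerate}[i)]
\item If the infimum of $\Phi$ is finite for some feasible $a$, then \eqref{freq} holds with $\delta=0$.
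\item If \eqref{freq} holds with a constant $\delta>0$, then every feasible $a$ has a unique optimal control.
\item In case (D), every reachable $a$ has a unique optimal control if and only if \eqref{freq} holds with a margin $\delta(z)>0$ such that $\int_\T1/\delta<\infty$.
\item In case (A), let $\theta$ be ergodic. The problem is pathwise solvable at every reachable $a$ if and only if \eqref{freq} holds with a tempered random margin. Then $u_t^o=K_tx_t^o$ with a stationary adapted gain $K_t$ that does not depend on $a$, and $w_t^o$ decays exponentially almost surely.
\end{enumerate}
\end{theorem}

Parts i) and ii) contain the theorem of \cite{ND}; see Remark \ref{recover}. The next result concerns the system of \cite{ND} itself. For $e\in\C^m$, let $r(e)$ be the infimum of $\Phi$ over admissible processes with $x_0=0$ and $u_0=e$.

\begin{theorem}\label{iid}
Consider \eqref{white} in case (A), where the $\xi_t$ are i.i.d.\ and $\F_t=\sigma(\xi_s:s\le t)$. Assume that the system is mean-square stable for $u\equiv0$, that $\det C\ne0$, and that the law of $\xi_t$ is not concentrated on two points.
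\begin{enumerate}[i)]
\item The problem is pathwise solvable at every reachable $a$ if and only if \eqref{freq} holds with $\delta=0$ and $r(e)>0$ for all $e\neq0$. Then $\E|w_t^o|^p$ decays exponentially for every $p\in(0,2)$.
\item Let $m=1$, and let \eqref{freq} hold with $\delta=0$. Then either the problem is pathwise solvable at every reachable $a$, or every admissible control is optimal for every reachable $a$.
\end{enumerate}
\end{theorem}

The last result shows that frequency dependent margins are needed even for \eqref{white} with uncorrelated noise. Consider, in case (D),
\begin{equation}\label{example}
x^1_{t+1}=u_t,\qquad x^2_{t+1}=\tfrac12x^2_t+\xi_{t+1}x^1_t,\qquad x^3_{t+1}=\xi_{t+1}x^2_t,\qquad F=|x^3|^2-c|u|^2 .
\end{equation}

\begin{theorem}\label{univ}
Let $\psi>0$ be continuous on $\T$, with $\psi(\bar z)=\psi(z)$. There is a stationary ergodic uncorrelated sequence $\xi_t$, with mean $0$ and variance $1$, for which \eqref{example} satisfies Condition \ref{cond} and
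\[
\E F(W)=\big(\tfrac43+\psi(z)-c\big)|U|^2,\qquad \E|W|^2=\big(\tfrac{14}3+\psi(z)\big)|U|^2
\]
for almost all $z$ and all $W=(X,U)\in\mathcal R(z)$.
\end{theorem}

\subsection{Proof of Theorem \ref{main}, parts i)--iii)}
Let $\mathcal B$ be the Hilbert space of admissible processes on all of $\mathbb Z$, with the energy as squared norm. On $\mathcal B$ we take the sum in \eqref{cost} over $\mathbb Z$. Let $\M_s$ be the closed subspace of processes that vanish for $t<s$; these have $x_s=0$. Put $\M=\bigcup_s\M_s$. The shift $(w_t)\mapsto(w_{t-1}\circ\theta)$ preserves the energy and $\Phi$, and maps $\M_s$ onto $\M_{s+1}$. If $a$ is reached by $v\in\M$, then our problem is, up to an additive constant,
\begin{equation}\label{affine}
\text{minimize $\Phi$ over $v+\M_0$.}
\end{equation}

\begin{lemma}\label{nosol}
Let $M_t$ be stationary $n\times n$ matrices. Almost surely, $x_{t+1}=M_tx_t$ has no nonzero solution in $\ell^2(\mathbb Z;\C^n)$.
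\end{lemma}
\begin{proof}
In a finite dimensional space of solutions, the subspaces $\{x:x_t=0\}$ decrease to $\{0\}$ as $t\to-\infty$, so one of them is $\{0\}$. Hence the space of $\ell^2$ solutions has dimension at most $n$. Its orthogonal complement is the closed span of countably many finitely supported random vectors, so the orthogonal projection onto it is measurable. Let $p_t\ge0$ be the trace of the $t$-th diagonal block of this projection. The sequence $p_t$ is stationary and $\sum_tp_t\le n$. Therefore $\E p_t=0$ for all $t$.
\end{proof}

By a \emph{module} we mean a linear space closed under multiplication by bounded $\F_0$-measurable scalars.

\begin{lemma}\label{module}
Let $\mathcal L$ be a module of $\F_0$-measurable vectors in $\C^d$. There is a random subspace $L$, spanned by countably many elements of $\mathcal L$, with the following properties.
\begin{enumerate}[a)]
\item Each element of $\mathcal L$ lies in $L$ almost surely.
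\item If $y\in L$ is $\F_0$-measurable, then $\mathbf 1_By\in\mathcal L$ for all sets $B$ of some countable $\F_0$-measurable partition.
\item If the elements of $\mathcal L$ are pairs $(x,u)$, and $(0,u)\in\mathcal L$ implies $u=0$, then $u=Kx$ on $L$ for some $\F_0$-measurable matrix $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L$ be the pointwise span of a countable subset of $\mathcal L$ that is dense in probability. This gives a). For b), partition $\Omega$ so that, on each part, a fixed finite subfamily is a basis of $L$ and the coordinates of $y$ are bounded. Under the hypothesis of c), property b) shows that $L\cap\{x=0\}=\{0\}$ almost surely. So $L$ is a graph. Extend the corresponding linear map by zero on the orthogonal complement of its domain.
\end{proof}

For a sequence $w$ of finite energy with $\tilde w_t=w_t\circ\theta^{-t}\in\mathcal H$, put $\hat w(z)=\sum_tz^t\tilde w_t\in L^2(\T;\mathcal H)$. Let $\beta=(1+|A_0|+|b_0|)^{-1}$. The operators
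\[
L_1W=\beta\,(X\circ\theta),\qquad L_0W=\beta\,(A_0X+b_0U)
\]
are bounded from $\mathcal H$ to $L^2(\Omega;\C^n)$. The recursion reads $L_1\tilde w_{t+1}=L_0\tilde w_t$, and $\mathcal R(z)=\ker(L_1-zL_0)$. Consequently,
\begin{equation}\label{section}
w\in\mathcal B\quad\Longleftrightarrow\quad \hat w(z)\in\mathcal R(z)\ \text{ for almost all }z.
\end{equation}
The orthogonal projection $\Lambda(z)$ onto $\mathcal R(z)$ is strongly measurable, since it is the strong limit of $(I+k(L_1-zL_0)^*(L_1-zL_0))^{-1}$ as $k\to\infty$.

The next lemma takes the place of the stability assumption.

\begin{lemma}\label{dense}
Under Condition \ref{cond}, $\M$ is dense in $\mathcal B$.
\end{lemma}
\begin{proof}
\emph{Case (A).} Let $\mathcal O$ consist of the admissible processes on $t\ge0$, with any initial state, that are orthogonal to $\M_0$. Since $\M_0$ is a module, so is $\mathcal O$. An element of $\mathcal O$ with $x_0=0$ belongs to $\M_0$ and hence vanishes. By Lemma \ref{module}, there is one matrix $K_0$ with $u_0=K_0x_0$ throughout $\mathcal O$.

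Let $w\in\mathcal B$ be orthogonal to $\M$. Each tail of $w$, shifted to start at time $0$, lies in $\mathcal O$. So $u_t=K_tx_t$ for all $t\in\mathbb Z$, where $K_t=K_0\circ\theta^t$. Lemma \ref{nosol}, applied to $A_t+b_tK_t$, gives $w=0$.

\emph{Case (D).} The map $w\mapsto u_0$ sends $\M_0$ onto $\C^m$ and has kernel $\M_1$. So $\M_0\ominus\M_1$ has an orthonormal basis of $m$ elements. Let $N(z):\C^m\to\mathcal H$ have their transforms as columns. The shifts of this basis are orthonormal, which means that $N^*N=I$ almost everywhere. Since $\bigcap_s\M_s=\{0\}$, the transform maps $\M_0$ onto $NH^2$ and the closure of $\M$ onto $NL^2$. Here $H^2\subset L^2$ is the Hardy space of $\C^m$-valued functions.

The control component $D(z)$ of $N(z)$ is a bounded analytic matrix function with $\det D(0)\ne0$. Hence it is invertible almost everywhere on $\T$. Let $w\in\mathcal B$. By \eqref{section}, for each $k$ the function
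\[
\mathbf 1_{\{|D^{-1}|\le k\}}\,(\hat w-ND^{-1}\hat u)
\]
is the transform of an element of $\mathcal B$ with zero control. It vanishes by Lemma \ref{nosol}. Thus $\hat w=ND^{-1}\hat u$, and $D^{-1}\hat u\in L^2$ because $N^*N=I$.
\end{proof}

Apply the last argument to $\hat w(z)=\Lambda(z)W$, with $W$ in a countable dense subset of $\mathcal H$. It shows that, in case (D),
\begin{equation}\label{fibre}
\mathcal R(z)=N(z)\C^m\quad\text{for almost all }z.
\end{equation}

\begin{lemma}\label{time}
Let Condition \ref{cond} hold, and let $\delta$ be a bounded $\F_0$-measurable real random variable. Then \eqref{freq} holds if and only if $\Phi(w)\ge\sum_t\E\delta_t|w_t|^2$ for all $w\in\M_0$.
\end{lemma}
\begin{proof}
By Parseval's identity, the difference of the two sides is $\int_\T\E\hat w^*(Q-\delta I)\hat w$. So \eqref{freq} and \eqref{section} give the inequality on all of $\mathcal B$. Conversely, the inequality extends from $\M_0$ to $\M$ by shifts, and to $\mathcal B$ by Lemma \ref{dense}. To obtain \eqref{freq}, take $\hat w(z)=\mathbf 1_B(z)\Lambda(z)W$, where $B\subset\T$ is any Borel set and $W$ runs through a countable dense subset of $\mathcal H$.
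\end{proof}

\begin{proof}[Proof of parts i) and ii)]
The admissible processes with a given feasible initial state form a translate of $\M_0$. If $\Phi$ is bounded below on it, then $\Phi\ge0$ on $\M_0$, and Lemma \ref{time} gives i). Under the hypothesis of ii), the bounded form $\Phi$ is coercive on the Hilbert space $\M_0$. It therefore has exactly one minimizer on every translate.
\end{proof}

\begin{proof}[Proof of part iii)]
Define a bounded Hermitian matrix function by $e^*\Pi(z)e=\E F(N(z)e)$. By \eqref{fibre}, the largest possible margin $\delta(z)$ is the least eigenvalue of $\Pi(z)$. So the condition in iii) says that $\Pi>0$ almost everywhere and $\Pi^{-1}\in L^1$. The problems \eqref{affine} consist in minimizing $\int_\T h^*\Pi h$ over $h\in f+H^2$, where $f\in z^{-s}H^2$ and $s\ge0$.

Suppose that each has a unique solution. Then $\Pi\ge0$ by i). Take $f=\bar ze$ for the coordinate vectors $e$. The solutions, multiplied by $z$, are the columns of a matrix $Y$ with entries in $H^2$ and $Y(0)=I$. In particular, $Y$ is invertible almost everywhere. By optimality, the Fourier coefficients of $\Pi Y$ with positive index vanish. The same is then true of the integrable Hermitian function $Y^*\Pi Y$, so this function is a constant $R\ge0$. If $Re=0$ with $e\neq0$, then $Ye$ is a nonzero solution for $f=0$, contrary to uniqueness. Hence $R>0$, $\Pi>0$, and $\Pi^{-1}=YR^{-1}Y^*\in L^1$.

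Conversely, let $\Pi>0$ and $\Pi^{-1}\in L^1$. Then $\log\det\Pi\in L^1$. By the Wiener--Masani theorem \cite{WM}, a bounded positive matrix function with this property equals $V^*V$, where $V$ is bounded and analytic and $\det V$ is outer. The entries of $V^{-1}$ are in the Smirnov class and in $L^2$, hence in $H^2$. Let $P_+$ be the orthogonal projection onto $H^2$, let $P_-=I-P_+$, and put $f^o=V^{-1}P_-Vf$. Since $P_-Vf$ is a trigonometric polynomial, $f^o\in L^2$. Moreover,
\[
f^o-f=-V^{-1}P_+Vf\in H^1\cap L^2=H^2 .
\]
For $h\in f+H^2$ we have $\int_\T h^*\Pi h=\|P_-Vf\|^2+\|V(h-f^o)\|^2$. So $f^o$ is the unique minimizer.
\end{proof}

\subsection{Proof of Theorem \ref{main}, part iv)}
\begin{lemma}\label{contract}
Let $\theta$ be ergodic. Let matrices $M_t$, subspaces $S_t\subset\C^n$ and norms $\nu_t$ on $\C^n$ be stationary, with $M_tS_t\subset S_{t+1}$. Suppose that, almost surely, $\nu_t(M_{t-1}\cdots M_0x)\to0$ for all $x\in S_0$. Give $S_s$ the norm
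\[
\|x\|_s=\sup_{t\ge s}\nu_t(M_{t-1}\cdots M_sx),
\]
and let $\pi_{t,s}$ be the corresponding norm of $M_{t-1}\cdots M_s:S_s\to S_t$. Then $\pi_{t,0}$ and $\pi_{0,-t}$ decay exponentially as $t\to+\infty$, almost surely.
\end{lemma}
\begin{proof}
The numbers $\pi_{t,s}$ are submultiplicative and at most $1$. Since $S_0$ is finite dimensional, $\pi_{t,0}\to0$ almost surely. Hence $\inf_{t\ge1}t^{-1}\E\log\pi_{t,0}\in[-\infty,0)$. By Kingman's subadditive ergodic theorem \cite{Ki}, applied to $\theta$ and $\theta^{-1}$, both $t^{-1}\log\pi_{t,0}$ and $t^{-1}\log\pi_{0,-t}$ converge almost surely to this infimum.
\end{proof}

\paragraph{Step 1: completion.}
Each of the two statements in iv) implies that $\Phi\ge0$ on $\M$ and that
\begin{equation}\label{cont}
h^k\in\M_0,\quad\Phi(h^k)\to0\quad\Longrightarrow\quad|h^k|_\eps\to0\ \text{ in probability, for all }\eps>0.
\end{equation}
Indeed, under pathwise solvability this is the definition at $a=0$, where $w^o=0$. Under a tempered margin it follows from Lemma \ref{time} and the bound
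\[
|h|_\eps^2\le\sup_{t\ge0}\big(e^{-2\eps t}/\delta_t\big)\sum_t\delta_t|h_t|^2 .
\]
We may therefore assume these two properties.

Let $\EE$ be the completion of $\M$ for the inner product $\langle v,h\rangle=\sum_t\E h_t^*Qv_t$, so that $\|h\|^2=\Phi(h)$ on $\M$. Let $\EE_s$ be the closure of $\M_s$, and let $T_s$ be the orthogonal projection onto $\EE_s$. By \eqref{cont} and shifts, every $h\in\EE_s$ has a \emph{trajectory} $(h_t)$. This is a process that vanishes before time $s$ and has $|h|_\eps<\infty$ almost surely. It depends on $h\in\EE_s$ linearly, and continuously in probability for each $|\cdot|_\eps$. We shall not need the trajectory to determine $h$.

For $v,h\in\M_0$, put $J(v,h)=\E[\sum_th_t^*Qv_t\mid\F_0]$. Since $\Phi(\mathbf 1_Bh)\ge0$ for all $B\in\F_0$, we have $J(h,h)\ge0$. Therefore $\E|J(v,h)|\le\|v\|\|h\|$, and $\|\varphi h\|^2=\E|\varphi|^2J(h,h)$ for bounded $\F_0$-measurable $\varphi$. So $J$ and multiplication by $\varphi$ extend to $\EE_0$. This multiplication has adjoint $\bar\varphi$, commutes with $T_1$ on $\EE_0$, and multiplies trajectories by $\varphi$. By truncation, $\varphi h$ is also defined whenever $\E|\varphi|^2J(h,h)<\infty$.

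For $v\in\M$, put $v^o=v-T_0v$. Every minimizing sequence of \eqref{affine} converges to $v^o$ in $\EE$, and its trajectories converge in the required sense. Thus pathwise solvability at all reachable states means exactly that each $v^o$ has a square summable trajectory almost surely.

\paragraph{Step 2: feedback.}
Let $\mathcal L$ be the module generated by the vectors $v_0^o$, $v\in\M$. Suppose that an element $\sum_i\varphi_i(v^i)^o_0$ has zero state component. The states of $v^i$ and $(v^i)^o$ at time $0$ agree. So the sequence $g$ that equals $\sum_i\varphi_iv^i_t$ for $t\ge0$, and zero for $t<0$, belongs to $\M_0$. For $h\in\M_0$,
\[
\langle g,h\rangle=\sum_i\langle v^i,\bar\varphi_ih\rangle=\sum_i\langle T_0v^i,\bar\varphi_ih\rangle=\Big\langle\sum_i\varphi_iT_0v^i,h\Big\rangle .
\]
Hence $g=\sum_i\varphi_iT_0v^i$. Comparing the trajectories at time $0$ gives $\sum_i\varphi_i(v^i)^o_0=0$.

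By Lemma \ref{module}, the subspace associated with $\mathcal L$ has the form $\{(x,K_0x):x\in S_0\}$. Extend $K_0$ and $S_0$ to stationary sequences, and put $M_t=A_t+b_tK_t$. By continuity and shifts, for $h\in\bigcup_s\EE_s$ the value of $h-T_th$ at time $t$ satisfies $x_t\in S_t$ and $u_t=K_tx_t$. In particular, for such $h$,
\begin{equation}\label{loop}
h\perp\EE_j\quad\Longrightarrow\quad x_t\in S_t\ \text{ and }\ u_t=K_tx_t\ \text{ along $h$, for all }t\ge j .
\end{equation}
The space $S_0$ is spanned by the initial states of countably many $v^o$. So, almost surely, every solution of $x_{t+1}=M_tx_t$ that starts in $S_0$ is a finite linear combination of their state trajectories. It also follows that $M_tS_t\subset S_{t+1}$.

\paragraph{Step 3: sufficiency.}
Let $\delta$ be a tempered margin. Lemma \ref{time}, shifts and Fatou's lemma give $\E\sum_t\delta_t|v_t^o|^2\le\|v^o\|^2$. Thus Lemma \ref{contract} applies with $\nu_t(x)=\delta_t^{1/2}|(x,K_tx)|$. It gives
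\[
|v^o_t|\le\delta_t^{-1/2}\pi_{t,0}\|a\|_0 .
\]
The right side decays exponentially, because $\delta$ is tempered. This proves pathwise solvability and the last assertion of iv).

\paragraph{Step 4: construction of a margin.}
Now assume pathwise solvability at all reachable states. Then Lemma \ref{contract} applies with $\nu_t(x)=|(x,K_tx)|$, and we use its notation for these norms.

Let $L'$ be the subspace given by Lemma \ref{module} for the module of first controls $u_0$ of elements of $\M_0$. There are $h^1,\dots,h^m\in\M_0$ whose first controls span $L'$. To construct $h^i$, apply property b) to the projection of the $i$-th coordinate vector onto $L'$. Restrict each resulting process to its set of the partition, and add these processes with positive weights small enough for convergence in $\M_0$.

On each set of a suitable countable $\F_0$-measurable partition, a given element of $\M_0$ is a combination of the $h^i$ with bounded coefficients, plus an element of $\M_1$. Hence the module generated by the $(I-T_1)h^i$ is dense in $\EE_0\ominus\EE_1$. Gram--Schmidt orthogonalization for $J$ yields $J$-orthogonal elements $d^1,\dots,d^m$ with $J(d^i,d^i)\in\{0,1\}$. Every element of $\EE_0\ominus\EE_1$ can then be written as $\sum_i\varphi_id^i$, with squared norm $\sum_i\E|\varphi_i|^2$.

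Let $d^{ij}\in\EE_j\ominus\EE_{j+1}$ be the shift of $d^i$ to time $j$. For $w\in\M_0$, the trajectory of $T_{t+1}w$ vanishes at time $t$. Therefore
\[
w_t=\sum_{j=0}^t\sum_i\varphi_{ij}\,d^{ij}_t,\qquad\sum_{i,j}\E|\varphi_{ij}|^2\le\Phi(w).
\]
Define stationary adapted sequences
\[
Z_t=\sum_{j\le t}\sum_i(1+t-j)^2|d_t^{ij}|^2,\qquad\delta_t=(1+2Z_t)^{-1}.
\]
The Cauchy--Schwarz inequality gives $\delta_t|w_t|^2\le\frac12\sum_{j=0}^t\sum_i(1+t-j)^{-2}|\varphi_{ij}|^2$. Hence $\sum_t\E\delta_t|w_t|^2\le\Phi(w)$, and \eqref{freq} holds with margin $\delta_0$ by Lemma \ref{time}. It remains to prove that $Z_t$ is finite and grows subexponentially.

\paragraph{Step 5: the margin is tempered.}
Fix $i$ and $\eps>0$. For every sequence of signs $\sigma_j=\pm1$, the orthogonal series
\[
h^\sigma=\sum_{j\ge0}\frac{\sigma_j}{j+1}\,d^{ij}
\]
converges in $\EE_0$. So $|h^\sigma|_\eps<\infty$ almost surely. At each time, the trajectory of $h^\sigma$ is a finite sum. Give the signs the uniform product measure. By Fubini's theorem, for almost every $\omega$ there is $c(\omega)<\infty$ such that the set $\{\sigma:|h^\sigma(\omega)|_\eps\le c(\omega)\}$ has measure greater than $1/2$. For each $j$, this set contains two sequences that differ only at place $j$. Subtracting the two trajectories gives
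\begin{equation}\label{signs}
|d^{ij}|_\eps\le c(\omega)(j+1),\qquad j\ge0.
\end{equation}

Put $\eta_j=\sup_t|d^{ij}_t|$. This sequence is stationary, and it is finite by \eqref{loop}. Choose $\lambda\ge1$ so that the event ``$\|x\|_0\le\lambda|x|$ on $S_0$'' has positive probability. Let $s(j)$ be the first time after $j$ at which the shifted event occurs. By the ergodic theorem, $s(j)/j\to1$. By \eqref{loop} and \eqref{signs},
\[
\eta_j\le\lambda\max_{t\le s(j)}|d^{ij}_t|\le\lambda c(\omega)(j+1)e^{\eps s(j)} .
\]
Since $\eps$ is arbitrary, $\eta_j\le e^{o(j)}$ as $j\to+\infty$.

The same holds backwards in time. Indeed, for some $l$ the event $B=\{\eta_j\le e^j\text{ for all }j\ge l\}$ has positive probability. Let $s$ be the least integer with $s\ge j+l$ and $\theta^{-s}\omega\in B$. Then $s/j\to1$, and $\eta_{-j}\le e^{s-j}=e^{o(j)}$.

For $j<0\le t$, \eqref{loop} gives $|d^{ij}_t|\le\pi_{0,j+1}\eta_j$. So the contribution of the index $i$ to $Z_t$ is at most
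\[
(1+t)^2\sum_{j<0}(1-j)^2\pi_{0,j+1}^2\eta_j^2+(1+t)^3\max_{0\le j\le t}\eta_j^2 .
\]
The series converges by Lemma \ref{contract}. Thus $Z_t$ is finite and $Z_t\le e^{o(t)}$. Theorem \ref{main} is proved.\qed

\begin{remark}\label{recover}
Consider \eqref{white} in case (D), with independent noise and mean-square stability. The cost depends only on the first two moments of the noise, so we may take the noise i.i.d. Let $\F_t$ be generated by the noise and by independent copies $a_s$ of the initial state, up to time $t$. Condition \ref{cond} holds, and for almost every $z$ there is exactly one regime for each $U$. Its mean is $y=(\bar zI-A)^{-1}bU$, and its covariance satisfies
\[
\Sigma=A\Sigma A^\top+C\Sigma C^\top+Cyy^*C^\top .
\]
Let $H=G+A^\top HA+C^\top HC$ and $\Theta=G+C^\top HC$. Then $\tr G\Sigma=y^*C^\top HCy$, and hence
\[
\E F(X,U)=y^*\Theta y+2\,\mathrm{Re}\,y^*\gamma U+U^*\Gamma U,\qquad \E|X|^2\le\mathrm{const}\cdot|U|^2 .
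\]
This is the frequency form of \cite{ND}, and it is continuous in $z$. So parts i) and ii) give Theorem 3.1 of that paper.
\end{remark}

\begin{remark}
Condition \ref{cond} cannot be omitted in case (D). Take $x_{t+1}=2x_t+\xi_{t+1}u_t$ with independent symmetric signs, $\F_t=\F$ and $F=-|u|^2$. The only admissible control from $a=0$ is zero, so it is optimal. But $X=-U\sum_{j\ge0}2^{-j-1}z^{-j}\xi_{j+1}$ gives a regime of negative cost at every frequency.
\end{remark}

\subsection{Proof of Theorem \ref{iid}}
\begin{lemma}\label{moment}
Let $M_t=M+C\xi_{t+1}$, where $C$ is invertible and the noise is as in Theorem \ref{iid}. Put $\Psi_t=M_{t-1}\cdots M_0$. If $\E|\Psi_t|^2$ grows at most polynomially, then $\E|\Psi_t|^p$ decays exponentially for every $p\in(0,2)$.
\end{lemma}
\begin{proof}
We may assume $p\ge1$. Suppose first that $M$ and $C$ have no common nontrivial invariant subspace. The positive map $\Xi\mapsto M^*\Xi M+C^*\Xi C$ has spectral radius $\lambda\le1$. By the Perron--Frobenius theorem for cones, there are nonzero $\Xi,\Sigma\ge0$ with
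\[
\E M_0^*\Xi M_0=\lambda\Xi,\qquad\E M_0\Sigma M_0^*=\lambda\Sigma .
\]
The kernel of $\Xi$ is invariant under $M$ and $C$, and that of $\Sigma$ is invariant under their adjoints. So $\Xi,\Sigma>0$, and hence $\lambda>0$. Dividing $M$ and $C$ by $\sqrt\lambda$, we may assume $\lambda=1$.

The nonnegative matrix martingale $\Psi_t^*\Xi\Psi_t$ converges almost surely to an integrable $Y\ge0$, and $Y=\Psi_t^*(Y\circ\theta^t)\Psi_t$. Put $Z=\tr Y\Sigma$. By independence,
\[
\E[Z\mid\xi_{t+1},\xi_{t+2},\dots]=Z\circ\theta^t .
\]
The left side converges to $\E Z$, by reverse martingale convergence and the zero--one law. The right side always has the law of $Z$. So $Z$ is constant, and therefore so is
\[
\E[Z\mid\xi_1]=\tr\big[(M+C\xi_1)^*(\E Y)(M+C\xi_1)\Sigma\big].
\]
This is a polynomial of degree at most two in $\xi_1$, and it takes the same value at three points. Its leading coefficient $\tr[C^*(\E Y)C\Sigma]$ must vanish. As $C$ is invertible, $Y=0$.

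Thus $\Psi_t\to0$ almost surely. The second moments of $\Psi_t$ are bounded, so $\E|\Psi_t|^p\to0$. This sequence is submultiplicative, and therefore decays exponentially.

In general, put $M$ and $C$ in a common block triangular form with irreducible diagonal blocks. Each diagonal block satisfies the hypotheses. Each block of $\Psi_t$ is a sum of polynomially many products of independent factors. Every such product consists of at most $n$ runs of diagonal blocks, separated by single off-diagonal blocks. The first case and Minkowski's inequality finish the proof.
\end{proof}

The conditions in part i) of Theorem \ref{iid} are necessary, by Theorem \ref{main} i) and \eqref{cont}. For the remaining assertions, assume \eqref{freq} with $\delta=0$. Then $\Phi\ge0$ on $\M$.

All reachable states take values in the smallest subspace $\mathcal S$ that contains the range of $b$ and is invariant under $A$ and $C$. Restricting the system preserves the hypotheses, so we assume $\mathcal S=\C^n$. The second moment matrices of the response to an impulse $e$ are obtained from $bee^*b^*$ by iterating $\Sigma\mapsto A\Sigma A^*+C\Sigma C^*$. Hence there are finitely many reachable $a_i$ with $\sum_i\E a_ia_i^*>0$.

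For $0<\eps\le1$, replace $F$ by $F_\eps=F+\eps|w|^2$. This problem is coercive. Its optimal process depends linearly on a deterministic initial state $x$, and its value is a Hermitian form $x^*P_\eps x$. The future noise is independent of $\F_0$, so conditioning shows that the value at a random $a$ is $\E a^*P_\eps a$. Optimizing first from time $1$ onwards gives
\begin{equation}\label{bell}
x^*P_\eps x=\min_uq_\eps(x,u),\qquad q_\eps(x,u)=F_\eps(x,u)+\E(A_0x+bu)^*P_\eps(A_0x+bu).
\end{equation}
The matrix $R_\eps=\Gamma+\eps I+b^*P_\eps b$ of the form $q_\eps(0,\cdot)$ is positive definite by coercivity. With $K_\eps=-R_\eps^{-1}(\gamma^*+b^*P_\eps A)$, we have
\begin{equation}\label{square}
q_\eps(x,u)-x^*P_\eps x=(u-K_\eps x)^*R_\eps(u-K_\eps x).
\end{equation}
Summing along an admissible process shows that the optimal process obeys $u_t=K_\eps x_t$. So the second moment operator of $A+bK_\eps+C\xi_1$ has spectral radius less than $1$.

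The matrices $P_\eps$ decrease as $\eps\downarrow0$. Since $\Phi\ge0$ on $\M$, the numbers $\E a_i^*P_\eps a_i$ are bounded below. Therefore $P_\eps$ has a finite limit $P$; let $q$ and $R$ be the limits of $q_\eps$ and $R_\eps$. Interchanging infima, we find that
\[
\inf\Phi=\E a^*Pa,\qquad r(e)=e^*Re,\qquad x^*Px=\inf_uq(x,u).
\]
Also, for every admissible process,
\begin{equation}\label{tele}
\Phi=\E a^*Pa+\sum_{t\ge0}\E\big[q(x_t,u_t)-x_t^*Px_t\big].
\end{equation}

Suppose that $R>0$. Then $K_\eps$ converges to a matrix $K$, and \eqref{square} passes to the limit. The second moment operator of $M_t=A+bK+C\xi_{t+1}$ has spectral radius at most $1$, so $\E|\Psi_t|^2$ grows at most polynomially. Let $w^o$ be the process with $x_0=a$ and $u_t=Kx_t$. By Lemma \ref{moment}, its moments of order $p<2$ decay exponentially. In particular, its paths are square summable.

For a minimizing sequence, put $f_t^k=u_t^k-Kx_t^k$. By \eqref{tele}, $\sum_t\E|f^k_t|^2\to0$. We have
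\[
x^k_t-x^o_t=\sum_{j=0}^{t-1}M_{t-1}\cdots M_{j+1}b\,f^k_j,
\]
and each matrix product is independent of the corresponding $f_j^k$. So $\E|w^k_t-w^o_t|^2$ is at most a fixed polynomial in $t$ times $\sum_j\E|f^k_j|^2$. This gives convergence in every discounted norm, and proves i).

Suppose that $m=1$ and $R=0$. The form $q(x,u)-x^*Px$ is nonnegative and has no $|u|^2$ term, so it does not depend on $u$. Its infimum over $u$ is zero, so it vanishes. By \eqref{tele}, every admissible control is optimal. This proves ii).\qed

\begin{remark}
Take $x_{t+1}=\frac45\xi_{t+1}x_t+u_t$, $F=|u-\frac35x|^2$ and $a=1$. The feedbacks $u=(\frac35-\eps)x$ have cost $O(\eps)$, so the infimum is $0$. Their limit satisfies $x_{t+1}=(\frac35+\frac45\xi_{t+1})x_t$ and $\E|x_t|^2=1$. So no admissible control is optimal, and there is no constant positive margin. For Gaussian noise, Theorems \ref{iid} and \ref{main} nevertheless give pathwise solvability and a tempered margin. If instead $\xi_t$ equals $\frac12$ or $-2$, with probabilities $\frac45$ and $\frac15$, then $|x_t|=1$ for all $t$. Thus Theorem \ref{iid} can fail for two-valued noise.
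\end{remark}

\subsection{Proof of Theorem \ref{univ}}
Let $x_0=0$, and put $u_t=0$ for $t<0$. Then
\begin{equation}\label{resp}
x_t^2=\sum_{j\ge0}2^{-j}\xi_{t-j}u_{t-j-2},\qquad x^3_t=\xi_t\sum_{j\ge1}2^{1-j}\xi_{t-j}u_{t-j-2}.
\end{equation}
For a finitely supported real sequence $\varphi=(\varphi_s)_{s\in\mathbb Z}$, put
\[
g_{\varphi,s}(z)=\varphi_s\sum_{j\ge1}2^{1-j}\varphi_{s-j}z^j,\qquad k_\varphi=\sum_s|g_{\varphi,s}|^2 .
\]
Given a real polynomial $g=\sum_{j\ge1}g_jz^j$, take $\varphi_0=\lambda$, $\varphi_{-j}=2^{j-1}g_j/\lambda$ for $j\ge1$, and $\varphi_s=0$ for $s>0$. Then $k_\varphi\to|g|^2$ uniformly on $\T$ as $\lambda\to\infty$. Every positive continuous even function is a uniform limit of such $|g|^2$: approximate its square root by a cosine polynomial and multiply by a power of $z$. We can therefore subtract functions $k_{\varphi^i}$ from $\psi$ one at a time, each time leaving between $1/3$ and $2/3$ of the previous remainder at every point. Thus $\psi=\sum_{i\ge1}k_{\varphi^i}$.

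For each $v>0$ there is a symmetric three-point law with variance $v$ and fourth cumulant $1$. Its values are $0$ and $\pm\lambda$, where $\lambda^2=(1+3v^2)/v$, and the nonzero values have total probability $v/\lambda^2$. Let the variables $\eta_t^i$ be independent, with this law for $v=v_i$, and put $\xi^i_t=\sum_s\varphi^i_s\eta^i_{t-s}$. Choose $v_i$ so small that the spectral density of $\xi^i$ is at most $2^{-i-1}$. Let $\xi^0$ be an independent centered stationary Gaussian sequence whose spectral density brings the sum of the densities to $1$. Then $\xi=\sum_{i\ge0}\xi^i$ is uncorrelated, with mean $0$ and variance $1$. It is a stationary function of an i.i.d.\ sequence, and so it is ergodic.

Let $\zeta=\sum_{i\le k}\xi^i$ have covariances $\rho_j$. By additivity of cumulants, for $j,l\ge1$,
\[
\E\zeta_0^2\zeta_{-j}\zeta_{-l}=\rho_0\rho_{j-l}+2\rho_j\rho_l+\sum_{i=1}^k\sum_s(\varphi^i_s)^2\varphi^i_{s-j}\varphi^i_{s-l}.
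\]
For $j=l$ the last sum is at most $4^{j-1}\int_\T\psi$. So $\zeta_0\zeta_{-j}-\rho_j$, which is a martingale in $k$, is bounded in $L^2$. It converges in $L^2$ to $\xi_0\xi_{-j}$. Hence
\[
\E\xi_0^2\xi_{-j}\xi_{-l}=\mathbf 1_{\{j=l\}}+\sum_{i\ge1}\sum_s(\varphi^i_s)^2\varphi^i_{s-j}\varphi^i_{s-l}.
\]
By \eqref{resp} and Parseval's identity,
\[
\sum_t\E|x^2_t|^2=\tfrac43\int_\T|\hat u|^2,\qquad\sum_t\E|x^3_t|^2=\int_\T\big(\tfrac43+\psi\big)|\hat u|^2 .
\]
So every $u\in\ell^2$ is admissible from zero, and Condition \ref{cond} holds. Now write $\hat w=Nf$ and $\hat u=Df$, as in the proof of Lemma \ref{dense}. Two bounded functions that have the same integral against $|f|^2$ for all $f\in H^2$ agree almost everywhere. Together with \eqref{fibre}, this gives both formulas of the theorem.\qed

\begin{remark}
Take $c=2$ and $\psi=\frac23+|1-z|^\alpha$, $\alpha>0$. There is no constant positive margin. By Theorem \ref{main} iii), every reachable state has a unique optimal control exactly when $\alpha<1$. On the other hand, the form in Remark \ref{recover} equals $-\frac23|U|^2$ for this system. So the whiteness assumed in \cite{ND} cannot be weakened to absence of correlation.
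\end{remark}

\subsection{Numerical Algorithm}
For general noise, \eqref{freq} is not a finite test. In the setting of Theorem \ref{iid} it can be checked by a semidefinite program of the kind used in \cite{AZ}.
\begin{enumerate}
\item Restrict the system to the subspace $\mathcal S$.
\item Maximize $\tr P$ over Hermitian $P$, subject to
\[
\begin{pmatrix}G+A^*PA+C^*PC-P&\gamma+A^*Pb\\ \gamma^*+b^*PA&\Gamma+b^*Pb\end{pmatrix}\ge0 .
\]
If the constraint is infeasible, then $\inf\Phi=-\infty$.
\item Otherwise, let $P$ be the maximizer and put $R=\Gamma+b^*Pb$. The problem is pathwise solvable at every reachable state exactly when $R>0$. In that case $u_t^o=-R^{-1}(\gamma^*+b^*PA)x_t^o$.
\end{enumerate}
To justify this, note that any feasible matrix $P'$ gives $\Phi\ge\E a^*P'a$ by summation. So feasibility implies \eqref{freq} with $\delta=0$. Conversely, that inequality makes the matrix $P$ in \eqref{tele} feasible. Since this $P$ represents the infimum, it dominates every feasible $P'$ and is the unique maximizer.

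\begin{thebibliography}{99}
\bibitem{AZ} M.~Ait Rami and X.~Y. Zhou. Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. {\em IEEE Trans. Automat. Control}, 45:1131--1143, 2000.
\bibitem{A84} L.~Arnold. A formula connecting sample and moment stability of linear stochastic systems. {\em SIAM J. Appl. Math.}, 44:793--802, 1984.
\bibitem{A98} L.~Arnold. {\em Random Dynamical Systems}. Springer, 1998.
\bibitem{BP} P.~Bougerol and N.~Picard. Strict stationarity of generalized autoregressive processes. {\em Ann. Probab.}, 20:1714--1730, 1992.
\bibitem{CKV} P.~Cheridito, M.~Kupper, and N.~Vogelpoth. Conditional analysis on $\mathbb R^d$. In {\em Set Optimization and Applications}. Springer, 2015.
\bibitem{DWXZ} K.~Ding, F.~Wu, J.~Xiong, and X.~Zhang. Closed-loop solvability of infinite-horizon stochastic linear-quadratic problem for Markov regime-switching jump-diffusion system. arXiv:2607.24004, 2026.
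\bibitem{D} N.~G. Dokuchaev. A frequency criterion for the existence of an optimal control for It\^o equations. {\em Vestnik Leningrad Univ. Math.}, 16:41--47, 1984.
\bibitem{FJN} R.~Fabbri, R.~Johnson, and C.~N\'u\~nez. On the Yakubovich frequency theorem for linear non-autonomous control processes. {\em Discrete Contin. Dyn. Syst.}, 9:677--704, 2003.
\bibitem{book} R.~Johnson, R.~Obaya, S.~Novo, C.~N\'u\~nez, and R.~Fabbri. {\em Nonautonomous Linear Hamiltonian Systems: Oscillation, Spectral Theory and Control}. Springer, 2016.
\bibitem{Ki} J.~F.~C. Kingman. Subadditive ergodic theory. {\em Ann. Probab.}, 1:883--909, 1973.
\bibitem{K} A.~N. Kolmogorov. Stationary sequences in Hilbert space. {\em Bull. Moscow State Univ. Math.}, 2(6), 1941.
\bibitem{Ku} S.~Kusuoka. Dirichlet forms on fractals and products of random matrices. {\em Publ. Res. Inst. Math. Sci.}, 25:659--680, 1989.
\bibitem{LHZD} C.~Li, T.~Hou, W.~Zhang, and F.~Deng. Stochastic bounded real lemma and $H_\infty$ control of difference systems in Hilbert spaces. arXiv:2601.05460, 2026.
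\bibitem{Ma} P.~Masani. The prediction theory of multivariate stochastic processes, III. {\em Acta Math.}, 104:141--162, 1960.
\bibitem{ND} P.~S. Nalitolela and N.~Dokuchaev. Frequency Theorem for discrete time stochastic system with multiplicative noise. arXiv:1106.3759, 2011.
\bibitem{PU} P.~V. Pakshin and V.~A. Ugrinovskii. Stochastic problems of absolute stability. {\em Autom. Remote Control}, 67:1811--1846, 2006.
\bibitem{P} L.~A. Pastur. Spectral properties of disordered systems in the one-body approximation. {\em Comm. Math. Phys.}, 75:179--196, 1980.
\bibitem{SY} J.~Sun and J.~Yong. Stochastic linear quadratic optimal control problems in infinite horizon. {\em Appl. Math. Optim.}, 78:145--183, 2018.
\bibitem{SK} G.~Szeg\H{o} and R.~E. Kalman. Sur la stabilit\'e absolue d'un syst\`eme d'\'equations aux diff\'erences finies. {\em C. R. Acad. Sci. Paris}, 257:388--390, 1963.
\bibitem{WM} N.~Wiener and P.~Masani. The prediction theory of multivariate stochastic processes, I. {\em Acta Math.}, 98:111--150, 1957.
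\bibitem{Y62} V.~A. Yakubovich. The solution of certain matrix inequalities in automatic control theory. {\em Dokl. Akad. Nauk SSSR}, 143:1304--1307, 1962.
\bibitem{Y74} V.~A. Yakubovich. The frequency theorem for the case in which the state space and the control space are Hilbert spaces, and its application in certain problems in the synthesis of optimal control, I, II. {\em Sibirsk. Mat. Zh.}, 15:639--668, 1974, and 16:1081--1102, 1975.
\end{thebibliography}
\end{document}
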